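# Signal Recovery on Graphs: The Price of Sampling by Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph signals are often sampled according to a score, such as the leverage score, its square root or the degree. This paper determines how many more samples the best score can need than the best design. We consider approximately bandlimited signals with norm of order one, repeatable measurements with independent Gaussian noise, and a small target error that does not exceed the noise variance. For $N$ nodes and bandwidth $K\ge3$, let $\rho=\min\{\sqrt{NK},(N/K)^{3/4}\}$. When the spectral tail is small enough, we construct connected unweighted graphs on which every rule that sees only the eigenvalues and the magnitudes of the Fourier basis loses a factor of order $\rho$, even with feedback and an arbitrary estimator. Conversely, on every graph, a mixture of uniform sampling and a softened leverage score loses at most a factor of order $\rho$, evaluated at the effective bandwidth, if the error may grow by a constant factor. The worst case over bandwidths is thus of order $N^{3/5}$, whereas the leverage score and its square root can each lose order $N^{3/4}$. For bandlimited signals on weighted graphs, we also show that any design computed from $N^{o(1)}$ adaptive graph filterings loses $N^{3/5-o(1)}$ in the worst case.

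## I. Introduction

Measurements from sensor, social and biological networks are naturally indexed by the nodes of a graph. Signal processing on graphs analyzes them in the eigenbasis of a graph matrix [1], [2]. One of its basic tasks is to decide where a smooth signal should be measured [3], [4].

Chen, Varma, Singh and Kovačević [5] studied this task for approximately bandlimited signals in noise. They draw nodes according to a sampling score and optimize the score for a projection estimator. This leads to the leverage score at low noise and to its square root at high noise. They report optimal rates on two types of graphs, observe that the degree can be a poor substitute, and conclude that the Fourier basis is what matters for sampling. Their scores, however, use only the *magnitudes* of the entries of that basis.

Scores are attractive because they are cheap. Puy et al. [6] showed that $O(K\log K)$ leverage samples embed the $K$-bandlimited signals stably, and that the scores can be estimated by filtering a few random signals. In noise, less is known.

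- Neither leverage sampling nor uniform sampling dominates the other, which led Ma, Mahoney and Yu [7] to mix them.
- Dereziński et al. [8] bound the error of related mixtures in terms of the total noise energy, rather than the error of the best design.
- With the full basis, an A-optimal design can be approximated by convex programming. Wang, Yu and Singh [9] prove this and point out that leverage sampling has no comparable guarantee.

We are not aware of an earlier lower bound that covers all scores, or of a sharp guarantee for the mixture.

In this paper, we ask how far a better score could improve on [5]. The worst-case loss in sample size can be reduced from order at least $N^{3/4}$ to order $N^{3/5}$, and no further.

**Contributions.** Under the model of Section III, we prove

- a lower bound of order $\rho$ on the loss of every score rule, on connected unweighted graphs, for $K\ge 3$ and small tails;
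- a matching upper bound on all graphs, even against active sampling, up to a constant factor in the error;
- a worst-case loss of order at least $N^{3/4}$ for each of the two leverage-based scores of [5]; and
- a lower bound of order $\sqrt{NK}/q^5$ for designs computed from $q$ graph filterings, for bandlimited signals with $K\le N^{1/5}$ and $\log N\le q\le cK^{1/3}$.

**Outline of the paper.** Section II fixes notation and Section III formulates the problem. Section IV states the lower bounds. Section V gives a recovery strategy and its analysis. Section VI combines the bounds, and Section VII concludes. The two constructions are in the appendix.

## II. Signal Processing on Graphs

An undirected graph on $N$ nodes is given by a symmetric nonnegative adjacency matrix $A=V\Lambda V^T$, with eigenvalues $\lambda_0\ge\dots\ge\lambda_{N-1}$. The orthogonal matrix $V$ is the *graph Fourier basis*, and $\hat x=V^Tx$ is the Fourier transform of $x\in\mathbb R^N$. If eigenvalues repeat, the choice of $V$ is part of the data. The scale of $A$ plays no role.

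The first $K$ columns of $V$ form $V_{(K)}$, and their span is the *band*. The *leverage score* of a node is the squared norm of its row in $V_{(K)}$. A *graph filtering* is an evaluation $z\mapsto\psi(A)z$, for any function $\psi$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_*$ for the nuclear norm. For a matrix $G$ with columns $g_i$, we put $\|G\|_{2,1}=\sum_i\|g_i\|$. The constants $c,C$ and those implicit in $\lesssim,\gtrsim,\asymp$ are positive and absolute.

## III. Problem Formulation

### A. Graph Signal Model

**Definition 1** ([5]). For $K\ge1$, $\beta\ge1$ and $\mu\ge0$, the *approximately bandlimited* class $\mathrm{ABL}(K,\beta,\mu)$ consists of the signals with
$$\sum_{k\ge K}(1+k^{2\beta})\hat x_k^2\le\mu\|x\|^2 .$$

For $\mu=0$ this is the band. The class is a cone, so we fix the scale and work with
$$\mathcal X=\{x\in\mathrm{ABL}(K,\beta,\mu):1\le\|x\|\le3\}.$$
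On $\mathcal X$, absolute and relative errors are comparable.

### B. Sampling and Recovery Strategies

Sampling node $i$ returns $x_i$ plus fresh $\mathcal N(0,\sigma^2)$ noise. As in [5], a node may be sampled repeatedly. We write $m_i$ for the number of samples at node $i$ and $\bar y_i$ for their mean.

The *maximum risk* of a strategy with output $x^*$ is $\sup_{x\in\mathcal X}\mathbb E\|x^*-x\|^2$. Let $m_{\rm e}(\varepsilon)$ be the least number of samples that achieves maximum risk $\varepsilon$ under experimentally designed sampling, where nodes are chosen beforehand. Let $m_{\rm a}(\varepsilon)\le m_{\rm e}(\varepsilon)$ be the same quantity for active sampling, where nodes may depend on earlier samples. Both kinds of strategy know $V$.

**Definition 2.** A *score rule* chooses nodes using only the eigenvalues, the table $(|V_{ik}|)_{i,k}$, the model parameters, its own randomness and the earlier samples. For a given graph and basis, $m_{\rm s}(\varepsilon)$ is the least number of samples with which some score rule achieves maximum risk $\varepsilon$ under every numbering of the nodes. The final estimator is unrestricted and knows $V$.

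Quantifying over numberings prevents a rule from memorizing node names. The definition covers leverage scores at all bandwidths, the diagonal of every filter, and the degrees $\sum_k\lambda_k^2V_{ik}^2$ of an unweighted graph. It also covers the signal-dependent score of [5, Corollary 2] when the signal is estimated from feedback.

Throughout, we assume
$$0<\varepsilon\le\min\{\sigma^2,1/80\},\tag{1}$$
and we write
$$\rho(N,K)=\min\{\sqrt{NK},\,(N/K)^{3/4}\}.$$
We always have $\rho\le N^{3/5}$, with equality at $K=N^{1/5}$.

We use the standard two-point bound [10]. If a real parameter differs by $\delta$ under two laws, then the average of the two mean square errors of any estimator is at least
$$\delta^2(1-\mathrm{TV})/8,\qquad\text{where }\mathrm{TV}\le\sqrt{\mathrm{KL}/2}.\tag{2}$$

**Lemma 1.** (a) Suppose $G\in\mathbb R^{K\times N}$ has $s$ nonzero columns and $GV_{(K)}=I$. Then a design with at most $s+2\sigma^2\|G\|_{2,1}^2/\varepsilon$ samples has maximum risk at most $\varepsilon/2+9(1+\|G\|^2)\mu K^{-2\beta}$.

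(b) If nodes chosen without feedback give maximum risk at most $\varepsilon$, then $\sum_i(\mathbb Em_i)u_i^2\ge\sigma^2/(17\varepsilon)$ for every unit vector $u$ in the band.

*Proof.* (a) Take $m_i=\lceil2\sigma^2\|G\|_{2,1}\|g_i\|/\varepsilon\rceil$ and $x^*=V_{(K)}G\bar y$. The variance is $\sigma^2\sum_i\|g_i\|^2/m_i\le\varepsilon/2$. The bias comes from the part of $x$ outside the band, whose squared norm is at most $9\mu K^{-2\beta}$.

(b) Apply (2) to the signals $2u$ and $(2+\delta)u$ with $\delta^2=17\varepsilon$. Their divergence $\delta^2\sum_i(\mathbb Em_i)u_i^2/(2\sigma^2)$ must exceed $1/2$. ∎

## IV. Fundamental Limits of Sampling Scores

Our first bound applies to all score rules at once.

**Theorem 1.** Let $K\ge3$ and $N\ge2000K$. There is a connected unweighted bipartite graph with at most $N$ nodes and $\lambda_{K-1}>\lambda_K$, together with a Fourier basis, that has the following property. If (1) holds and
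$$\mu\le c\,\varepsilon K^{2\beta}\sqrt{K/N},\tag{3}$$
then, for every $L\ge1$ with $L\varepsilon<1/16$,
$$m_{\rm s}(L\varepsilon)\ \ge\ \frac cL\,\rho(N,K)\,m_{\rm e}(\varepsilon).$$

The proof is in Appendix A. For $N<2000K$, the factor $\rho$ is bounded by a constant.

In the construction, most frequencies can be read cheaply at a few hubs. Each remaining frequency can be read efficiently at exactly one node. That node is hidden among many decoys, whose rows of $V$ have the same magnitudes, entry by entry, but which only repeat what the hubs reveal. These nodes are cospectral, a notion that goes back to Schwenk [11].

Repeated eigenvalues are not the cause. Keeping $V$ and choosing distinct eigenvalues with $\lambda_0$ dominant gives a positively weighted graph with simple spectrum, for which the same proof works.

One could also leave Definition 2 and explore the graph by filtering. With $K$ ideal lowpass filterings of random signals, one recovers the whole band. The next theorem limits what far fewer filterings can do.

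**Theorem 2.** Assume (1), $\mu=0$, $K\le N^{1/5}$ and $\log N\le q\le cK^{1/3}$. Consider any randomized procedure that accesses the graph only through $q$ adaptively chosen filterings and then outputs a list of $m$ nodes. There is a positively weighted graph (with loops), with at most $N$ nodes and $\lambda_{K-1}>\lambda_K$, on which the following holds with probability at least $1/2$. No estimator achieves maximum risk $\varepsilon$ from the listed nodes unless
$$m\ \ge\ c\,q^{-5}\sqrt{NK}\;m_{\rm e}(\varepsilon).$$

The proof is in Appendix B. It borrows the use of random rotations and Krylov spaces from matrix-vector lower bounds [12], [13], and combines it with a weakly planted informative node.

## V. Recovery Strategy

### A. Algorithm

Put $\phi_k=1$ for $k<K$, and
$$\phi_k^2=\min\Big\{1,\ \frac{\mu}{80\varepsilon(1+k^{2\beta})}\Big\}\quad\text{for }k\ge K.$$
The *effective bandwidth* $\kappa$ is the number of indices with $\phi_k=1$. It equals $K$ under (3).

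Let $F=V\operatorname{diag}(\phi)=[V_{(\kappa)},\,F_-]$. The *softened leverage score* $\ell_i$ is the squared norm of row $i$ of $F$. For $\mu=0$ it is the usual leverage score. Since $\phi_k^2\le2\kappa^2/k^2$ for $k>\kappa$, we have $\sum_i\ell_i\le4\kappa$. Hence
$$\pi_i:=\frac{\ell_i}{2\sum_j\ell_j}+\frac1{2N}\ \ge\ \max\Big\{\frac{\ell_i}{8\kappa},\frac1{2N}\Big\}.\tag{4}$$

**Algorithm 1.** Given a budget $m$, sample each node $m_i=\lfloor m\pi_i\rfloor$ times. Among matrices $H\in\mathbb R^{\kappa\times N}$ with columns $h_i$ supported on the sampled nodes, minimize $\sum_i\|h_i\|^2/m_i$ subject to
$$HV_{(\kappa)}=I,\qquad\|HF_-\|\le3.\tag{5}$$
Output $x^*=V_{(\kappa)}H\bar y$.

The sampling step is a score rule without feedback. Mixing with the uniform distribution follows [7], and adding tail terms to a sampling density is familiar from [14]. The new part is the comparison with the best strategy for the given graph.

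### B. Statistical Analysis

We compare against the benchmark
$$B=\min\big\{\|G\|_{2,1}:\ G\in\mathbb R^{\kappa\times N},\ \|(G-V_{(\kappa)}^T)F\|\le1/2\big\}.\tag{6}$$
The next lemma combines two classical tools, Elfving-type duality [15] and the van Trees argument [16].

**Lemma 2.** We have $B\ge\kappa/2$ and $m_{\rm a}(\varepsilon)\ge\sigma^2B^2/(2\varepsilon)$.

*Proof.* A feasible $G$ satisfies $\|GV_{(\kappa)}-I\|\le1/2$. The rows of $V_{(\kappa)}$ have norm at most one, so $\kappa/2\le\operatorname{tr}(GV_{(\kappa)})\le\|G\|_{2,1}$.

Problem (6) is strictly feasible. By Lagrange duality, there is $Z\in\mathbb R^{\kappa\times N}$ such that all columns of $ZF^T$ have norm at most one and
$$B=\Delta-\tfrac12\|Z\|_*,\qquad \Delta:=\langle Z,V_{(\kappa)}^TF\rangle .$$
Thus $\Delta\ge B$ and $\|Z\|_*\le2\Delta$.

Take a singular value decomposition $Z=\sum_js_ja_jb_j^T$ with $s_j>0$, and put $d_j^2=80\varepsilon s_j/\|Z\|_*$. Draw independent $\theta_j$ from the cosine-squared density on $[-d_j,d_j]$. This density vanishes at the endpoints and has Fisher information at most $10/d_j^2$. With $v_0$ the first column of $V$, set
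$$x=2v_0+\sum_j\theta_jFb_j .$$
Since $\|\theta\|^2\le80\varepsilon\le1$, the definition of $\phi$ gives $x\in\mathcal X$.

Consider an active strategy with $m$ samples and maximum risk at most $\varepsilon$. Let $D_j$ be the derivative in $\theta_j$ of the joint log-density of $\theta$ and the observations. The contributions of successive samples are martingale differences, so
$$\mathbb ED_j^2\le 10/d_j^2+\sigma^{-2}\sum_i(\mathbb Em_i)(Fb_j)_i^2 .$$
Also, $\sum_js_j^2(Fb_j)_i^2\le1$, because this is the squared norm of column $i$ of $ZF^T$.

Let $e_j=a_j^TV_{(\kappa)}^T(x^*-x)$. Then $\sum_j\mathbb Ee_j^2\le\varepsilon$, and integration by parts gives $\mathbb E[e_jD_j]=a_j^TV_{(\kappa)}^TFb_j$. By the Cauchy–Schwarz inequality,
$$\Delta^2=\Big(\sum_js_j\mathbb E[e_jD_j]\Big)^2\le\varepsilon\Big(\frac{\|Z\|_*^2}{8\varepsilon}+\frac m{\sigma^2}\Big)\le\frac{\Delta^2}2+\frac{\varepsilon m}{\sigma^2}.$$
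The claim follows from $\Delta\ge B$. ∎

The optimal $G$ may rely on nodes that $\pi$ rarely samples. The key observation is that such nodes matter in only a few directions, and the uniform half of $\pi$ can pay for those.

**Lemma 3.** Let $\rho=\rho(N,\kappa)$. There is a matrix $H$ satisfying (5) such that
$$\sum_i\|h_i\|^2/\pi_i\lesssim\rho B^2,$$
and $1/\pi_i\lesssim\rho B^2$ whenever $h_i\ne0$.

*Proof.* Let $G$ attain (6), and set $t=\max\{1,B(\kappa/N)^{1/4}\}$. Call node $i$ *faint* if $\sqrt{\ell_i}\le t/(4B)$. Call it *heavy* if it is not faint and $\|g_i\|>B/t$. Split $G=G_{\rm f}+G_{\rm h}+G_0$ into its faint, heavy and remaining columns.

There are fewer than $t$ heavy nodes. Moreover,
$$\|G_{\rm f}F\|_*\le\sum_{i\text{ faint}}\|g_i\|\sqrt{\ell_i}\le t/4,$$
so fewer than $t$ singular values of $G_{\rm f}F$ exceed $1/4$. Let $\Pi$ project onto the span of the corresponding left singular vectors and the heavy columns. Then $\operatorname{rank}\Pi\le2t$, and $\Pi=0$ if $t=1$.

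Put $H_0=\Pi V_{(\kappa)}^T+(I-\Pi)G_0$. Then
$$(H_0-V_{(\kappa)}^T)F=(I-\Pi)(G-V_{(\kappa)}^T)F-(I-\Pi)G_{\rm f}F$$
has norm at most $3/4$. Consequently $\|(H_0V_{(\kappa)})^{-1}\|\le4$ and $\|H_0F_-\|\le3/4$, so $H=(H_0V_{(\kappa)})^{-1}H_0$ satisfies (5).

A nonzero column of $G_0$ has norm at most $B/t$, and by (4) its node has $1/\pi_i\le128\kappa B^2/t^2$. Hence
$$\sum_i\frac{\|h_i\|^2}{\pi_i}\le16\Big(2N\operatorname{rank}\Pi+\frac{128\,\kappa B^4}{t^3}\Big).\tag{7}$$

If $t=1$, then $B\le(N/\kappa)^{1/4}$. This gives $\kappa B^2\le\sqrt{N\kappa}$ and $\kappa B^2\le2B^3\le2(N/\kappa)^{3/4}$. So $\kappa B^2\le2\rho$, and (7) is $O(\rho B^2)$. On the support of $H$ we have $1/\pi_i\le256\rho\lesssim\rho B^2$.

If $t>1$, then $\kappa B^4/t^3=Nt$, so (7) is $O(Nt)$. Since $B\ge\max\{(N/\kappa)^{1/4},\kappa/2\}$,
$$Nt=B^2\cdot N^{3/4}\kappa^{1/4}/B\le2\rho B^2.$$
Finally, $1/\pi_i\le2N\le2Nt$ for all $i$. ∎

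Let $C_0=1$ if $\mu=0$, and $C_0=10^4$ otherwise. We have not optimized this constant.

**Theorem 3.** Assume (1). For every graph, Fourier basis and class $\mathrm{ABL}(K,\beta,\mu)$, Algorithm 1 with $m\ge C\rho(N,\kappa)\,m_{\rm a}(\varepsilon)$ has maximum risk at most $C_0\varepsilon$.

*Proof.* By Lemma 2 and (1), $m\ge C\rho\sigma^2B^2/(2\varepsilon)\ge C\rho B^2/2$. For large $C$, the matrix of Lemma 3 is therefore supported on nodes with $m\pi_i\ge1$, where $m_i\ge m\pi_i/2$. So it is feasible, and the variance of the algorithm is $O(\sigma^2\rho B^2/m)$, which is at most $\varepsilon$.

If $\mu=0$ there is no bias. Otherwise, write $x=V_{(\kappa)}z+F_-\theta$. Definition 1 gives $\|\theta\|^2\le80\varepsilon\|x\|^2\le720\varepsilon$. The squared bias is $\|HF_-\theta\|^2+\|F_-\theta\|^2\le7200\varepsilon$. ∎

### C. Relation to Leverage Score Sampling

Neither leverage-based score of [5] achieves the guarantee of Theorem 3.

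**Lemma 4.** Assume (1), $\mu=0$ and $\gamma\in\{1/2,1\}$. For large $N$, there are a bandwidth and a weighted graph with at most $N$ nodes on which independent sampling with probabilities proportional to $\ell_i^\gamma$ needs at least $cN^{3/4}m_{\rm e}(\varepsilon)$ samples to reach maximum risk $\varepsilon$, whatever the estimator.

*Proof.* Let $K=\lceil N^{\gamma/(2+2\gamma)}\rceil$, and let $A$ project onto $K$ nonnegative unit vectors with disjoint supports. Each of the first $K-1$ has half of its energy on one node, and half spread evenly over $\lfloor N/(4K)\rfloor$ nodes. The last, $u$, has the value $1/K$ on one node and is constant on $\lfloor N/2\rfloor$ others.

Reading the $K$ distinguished nodes gives $m_{\rm e}(\varepsilon)\lesssim\sigma^2K^2/\varepsilon$ by Lemma 1(a). On the other hand,
$$\frac{\sum_i\ell_i^\gamma u_i^2}{\sum_i\ell_i^\gamma}\lesssim\frac{K^{-2-2\gamma}+N^{-\gamma}}{N^{1-\gamma}K^\gamma}\lesssim\frac1{NK^\gamma}.$$
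By Lemma 1(b), the ratio of sample sizes is at least $cNK^{\gamma-2}$. This is of order $N^{3/4}$ for both values of $\gamma$. ∎

## VI. Optimal Worst-Case Loss

### A. Matching Bounds

Theorems 1 and 3 together determine the loss.

**Corollary 1.** Fix $\sigma>0$ and $\varepsilon\le\min\{\sigma^2,10^{-6}\}$. Let $\mathcal L(N,K)$ be the supremum of $m_{\rm s}(C_0\varepsilon)/m_{\rm e}(\varepsilon)$ over graphs with at most $N$ nodes and their Fourier bases.

- If $3\le K\le N/2000$ and (3) holds, then $\mathcal L(N,K)\asymp\rho(N,K)$.
- For fixed $\beta>1$ and $\mu\ge0$, and all large $N$, we have $\max_K\mathcal L(N,K)\asymp N^{3/5}$.

Both statements also hold with $m_{\rm a}$ in place of $m_{\rm e}$.

*Proof.* The first statement follows because (3) implies $\kappa=K$, and $\rho$ increases with $N$. For the second, the upper bound is $\rho(N,\kappa)\le N^{3/5}$. For the lower bound, take $K=\lfloor N^{1/5}\rfloor$. The right side of (3) is then of order $\varepsilon K^{2\beta-2}$, which eventually exceeds $\mu$. ∎

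**Corollary 2.** Assume (1), $\mu=0$ and $\lambda_{K-1}>\lambda_K$. With probability at least $1-1/N$, a design computed from $O(\log N)$ ideal lowpass filterings achieves maximum risk $\varepsilon$ with $O(N^{3/5})\,m_{\rm e}(\varepsilon)$ samples. With $N^{o(1)}$ filterings, the worst-case factor is at least $N^{3/5-o(1)}$, in the sense of Theorem 2.

*Proof.* As in [6], filter $C\log N$ standard Gaussian signals. Entry $i$ of each output is $\mathcal N(0,\ell_i)$. With the stated probability, the mean squares estimate all $\ell_i$ within a factor of two. This changes only the constant in (4), so the proof of Theorem 3 applies. For the lower bound, take $K=\lfloor N^{1/5}\rfloor$ in Theorem 2. ∎

### B. Discussion

The results sharpen the message of [5] that the Fourier basis governs sampling: its magnitudes alone are not enough. They do not contradict the optimality of the score in [5] for the projection estimator used there. They compare scores with all designs and all estimators.

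Several restrictions should be kept in mind.

- The analysis concerns repeatable measurements in the noise-limited regime (1). Without noise, leverage sampling of bandlimited signals is optimal up to a logarithm [6].
- Theorem 3 holds for any orthonormal basis. The lower bounds use the adjacency basis and graphs of large degree.
- Theorems 1 and 2 use different graphs, so they do not cover a rule that has both the exact table and filterings.
- We do not claim that the factor $q^{-5}$ is sharp.

## VII. Conclusions

For noise-limited recovery of approximately bandlimited signals with small tails, the best sampling score loses a factor of order $\min\{\sqrt{NK},(N/K)^{3/4}\}$ on the worst graph. A mixture of uniform and softened leverage sampling attains this factor, up to a constant in the error. For bandlimited signals, subpolynomially many graph filterings do not improve the worst-case exponent $3/5$. The corresponding exponents for bounded-degree graphs and for the Laplacian basis remain open.

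## Appendix

### A. Proof of Theorem 1

**Parameters.** All of the following are powers of two.

- $J$ is the largest with $J\le K-1$.
- $p\ge4$ is the largest with $n:=Jp^4\le N/7$.
- $r=\max\{1,J/p\}$.
- $Q$ satisfies $n/r\le Q^2\le2n/r$.
- $T=Q/p$ and $D=4n$.

Then $n\asymp N$, $K\le2J\le2rp$, $r\le J/2$ and $T\ge p$.

**Subgroups.** Let $X$ be a vector space over $\mathbb F_2$ with $D$ points. Its characters are $\pm1$-valued and form a group. A subgroup $U$ of characters divides $X$ into $|U|$ equal *cells*, on each of which all characters of $U$ are constant. Every other character sums to zero on each cell.

Choose $K-1$ distinct nontrivial characters, called *cores*. Declare $r$ of them *hidden*, $J-r$ of them *decoy*, and the rest *filler*.

For each hidden core $\chi$, choose two subgroups $W_\chi,W'_\chi$ of size $Q$ that contain it. For each decoy core, choose $p/2$ subgroups of size $p$ that contain it, called *petals*. We require that, apart from $1$ and its own core, no element of a chosen subgroup is a core or belongs to another chosen subgroup.

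This can be done greedily, starting with the subgroups of size $Q$. Grow each subgroup $W$ from $\{1,\chi\}$ by repeatedly adjoining a coset that avoids all characters used so far. Such a coset exists if $|W|$ times the number of used characters is less than $D$. That product is at most
$$(K+2rQ)Q/2+Jp^3/4<4n,$$
because $rQ^2\le2n$ and $KQ\le2\sqrt{2nJ^2/r}\le2\sqrt{2nJp}\le n$.

For each hidden $\chi$, also fix a subgroup of $W_\chi$ of size $p$ that contains $\chi$, again called a petal. Fix one of its cells, $E_\chi$, on which $\chi=1$.

**The graph.** One side of the graph is $X$. The other side consists of the cells listed below, each joined to the points it contains.

- For each decoy core $\chi$: the two cells of $\{1,\chi\}$, called *hubs*, and all cells of all its petals.
- For each filler core: two copies of its pair of hubs.
- For each hidden core $\chi$: the cell $E_\chi$; $T$ copies of each cell of $W_\chi$ outside $E_\chi$; and $Q-T$ copies of each cell of $W'_\chi$.

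The number of nodes is at most $4n+8J+Jp^2/2+rQ^2/p+rQ^2\le7n\le N$. Let $S$ consist of the cells of the decoy petals and the $r$ cells $E_\chi$.

**The spectrum.** Let $M=D^{-1}\sum_E\mathbf 1_E\mathbf 1_E^T$, summed over the listed cells. One copy of all cells of a subgroup $U$ contributes $1/|U|$ times the projector onto the span of $U$.

For hidden $\chi$, the cell $E_\chi$ and the copied cells of $W_\chi$ together contribute $1/p$ times a projector of rank $1+(p-1)T$. The range of this projector contains the petal of $\chi$ and lies in the span of $W_\chi$.

By the disjointness requirement, the nonzero eigenvalues of $M$ are as follows.

| Eigenvalue | Eigenspace |
|---|---|
| $K-1$ | the constant character |
| $1$ | the span of the $K-1$ cores |
| $1-1/p$ | the span of the other characters of the $W'_\chi$ |
| $1/p$ | a space of dimension at least $J(p/2)(p-2)$, containing the other characters of all petals |

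An eigenvalue $s>0$ of $M$ gives the adjacency eigenvalues $\pm\sqrt{Ds}$. If the character $\chi$ has eigenvalue $s$, the unit eigenvector $u_\chi$ for $+\sqrt{Ds}$ equals $\chi/\sqrt{2D}$ on $X$. At a cell $E$ of a subgroup $U$, it equals
$$u_\chi(E)=\frac{\chi(E)}{|U|\sqrt{2s}}\ \text{ if }\chi\in U,\qquad u_\chi(E)=0\ \text{ otherwise}.\tag{8}$$
The band is therefore spanned by $u_1$ and the $u_\chi$ of the cores, and $\lambda_{K-1}>\lambda_K$. The top eigenvalue is simple with a positive eigenvector, so the graph is connected.

**A basis that hides the cells $E_\chi$.** We construct a Fourier basis in which every column has constant magnitude on $S$.

Embed $S$ in the $\mathbb F_2$-space $\Omega$ of triples $(a,b,y)$, which has $J\cdot(p/2)\cdot p$ elements. Here $a$ labels the core, $b$ the petal and $y$ the cell. The characters of a petal take the values $(-1)^{z\cdot y}$, with $z=e_1$ for the core.

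By (8), the projector onto each eigenspace $\pm\sqrt{Ds}$, restricted to $S\times S$, is zero for $s=1-1/p$. For $s=K-1$, $1$ and $1/p$, it is half the restriction of, respectively,
$$\frac1{p^2(K-1)},\qquad\frac{\delta_{aa'}(-1)^{y_1+y_1'}}{p^2},\qquad\frac{\delta_{aa'}\delta_{bb'}}p\sum_{z\ne0,e_1}(-1)^{z\cdot(y+y')}.$$
These are translation-invariant kernels on $\Omega$ with mutually orthogonal ranges. Their ranks are $1$, $J$ and $J(p/2)(p-2)$. Their nonzero eigenvalues are $J/(2(K-1))$, $1/2$ and $1$.

The identity minus their sum is thus also positive semidefinite and translation invariant. On $S\times S$ it agrees with the projector onto $\ker A$. Its rank is at most $|\Omega|\le n/2$. The repeated cells of the $W'_\chi$ give $\dim\ker A\ge rQ(Q-T-1)\ge n/2$.

In every case, the rank of the kernel on $\Omega$ is at most the dimension $d$ of the eigenspace. Expanding the kernel in characters of $\Omega$ writes the restricted projector as $RR^T$, where $R$ has $d$ columns, each of constant magnitude (possibly zero).

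Let $Y$ be any orthonormal basis of the eigenspace, and let $Y_S$ be its rows in $S$. Then $Y_SY_S^T=RR^T$, so $Y_SO=R$ for some orthogonal $O$. We use the basis $YO$. With these choices, permuting the nodes of $S$ leaves the table $(|V_{ik}|)$ unchanged.

**A good design.** Let $x=\sum_\chi c_\chi u_\chi$ be in the band. For a non-hidden core $\chi$ with hubs $E_\pm$, equation (8) gives
$$c_\chi=\sqrt2\,\big(x(E_+)-x(E_-)\big),\qquad c_1=\sqrt{2(K-1)}\,\big(x(E_+)+x(E_-)\big).$$
Average the second identity over the non-hidden cores, of which there are at least $(K-1)/2$. This expresses $c_1$ by a functional of norm $O(1)$. For a hidden core,
$$c_\chi=\sqrt2\,p\,x(E_\chi)-c_1/\sqrt{K-1}.$$

After an orthogonal change of coordinates in the band, these formulas define a matrix $G$ with $GV_{(K)}=I$ and at most $2K$ nonzero columns. Its hub part has operator norm $O(1)$, and its other $r$ columns are orthogonal with norm $\sqrt2\,p$. Hence $\|G\|\lesssim p$ and $\|G\|_{2,1}\lesssim K+rp\lesssim rp$.

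Since $p^2\lesssim\sqrt{N/K}$, Lemma 1(a), (1) and (3) give
$$m_{\rm e}(\varepsilon)\lesssim\sigma^2r^2p^2/\varepsilon.\tag{9}$$

**Score rules.** We use Assouad's method [10]. Number the nodes of $S$ uniformly at random. Draw $\xi$ uniformly from $\{0,1\}^r$, and put
$$x=2u_1+\delta\sum_{\chi\text{ hidden}}\xi_\chi u_\chi\in\mathcal X,\qquad\delta^2=\min\Big\{\frac1r,\frac{\sigma^2n}{3m}\Big\}.$$
Given the numbering and the other bits, the divergence between the observation laws for $\xi_\chi=0$ and $\xi_\chi=1$ is
$$\frac{\delta^2}{2\sigma^2}\sum_i\mathbb E[m_i\mid\xi_\chi=0]\,u_\chi(i)^2.$$
We average the sum over $\chi$, the other bits and the numbering.

*Nodes outside $S$.* Each such node has $\sum_{\chi\text{ hidden}}u_\chi(i)^2\le r/(2n)$. Conditioning on $\xi_\chi=0$ at most doubles $\mathbb Em_i$. These nodes therefore contribute at most $m/n$.

*Nodes in $S$.* Here $u_\chi$ is supported on $E_\chi$, where its square is $1/(2p^2)$. Fix the labels of the other $r-1$ hidden cells. The vector $u_1$ is constant on $S$. So when $\xi_\chi=0$, neither the table nor the labelled signal depends on the label of $E_\chi$. That label is uniform among at least $(J-r)p^2/2\ge Jp^2/4$ possibilities. The expected number of samples at $E_\chi$ is thus at most $4m/(Jp^2)$, and the contribution is at most $2m/n$.

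The average divergence is at most $3\delta^2m/(2\sigma^2n)\le1/2$, so the average total variation is at most $1/2$. Apply (2) to each hidden coefficient and sum. The average risk is at least $r\delta^2/16$, even for an estimator that knows the numbering. Since $L\varepsilon<1/16$, it follows that
$$m_{\rm s}(L\varepsilon)\ge\sigma^2rn/(48L\varepsilon).$$
Dividing by (9) completes the proof, because
$$\frac n{rp^2}=\min\{Jp^2,p^3\}=\rho(n,J)\gtrsim\rho(N,K).\qquad∎$$

### B. Proof of Theorem 2

**The graph.** Put
$$k=K-1,\qquad N'=\lfloor(N-1)/2\rfloor,\qquad n=\lceil\sqrt{NK}/q^2\rceil,\qquad a^2=K/(nq^4).$$
Then $n\ge K^2$, $a^2/n\le1/N$ and $aq\le1/2$. Divide $\mathbb R^{N'}$ into three blocks, of sizes $k$, $n$ and $N'-k-n\asymp N$.

Let $\mathcal G$ be the $q\times q$ product grid of Chebyshev nodes in $[0,1/4]^2$. All its coordinates are at least $1/(16q^2)$. By discrete orthogonality of the Chebyshev polynomials, every polynomial $P$ of degree less than $q$ satisfies
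$$P(z)^2\le4\sum_{z'\in\mathcal G}P(z')^2\qquad\text{for all }z\in[0,1/4]^2.\tag{10}$$

Set $z_0=(0,a^2)$, and distribute $z_1,\dots,z_{k-1}$ as evenly as possible over $\mathcal G$. Define nonnegative vectors $w_1,w_2,w_3\in\mathbb R^k$ by
$$(w_{1j}^2,w_{2j}^2)=z_j,\qquad w_{3j}^2=1-w_{1j}^2-w_{2j}^2\ge1/2 .$$
Let $R_b$ be $\operatorname{diag}(w_b)$, padded with zero rows to the size of block $b$. For orthogonal matrices $O_b$, stack the three matrices $O_bR_b$ into $Y\in\mathbb R^{N'\times k}$. Its columns are orthonormal.

The graph has an apex and two copies of each of the $N'$ coordinates. Let $v_0$ equal $1/\sqrt2$ at the apex and $1/\sqrt{4N'}$ elsewhere. Let $\tilde Y=(0;Y;-Y)/\sqrt2$, and
$$A=v_0v_0^T+\tilde Y\tilde Y^T/(4N').$$
All entries of $A$ are positive. The band is spanned by $v_0$ and the columns of $\tilde Y$. Any filtering can be computed from one product with $YY^T$, so we let the procedure query that matrix.

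Under the null law $\mathbb P_0$, the $O_b$ are independent and Haar distributed. Write $f=O_2e_0$. For a coordinate $i\in\{1,\dots,n\}$ of block 2, the planted law $\mathbb P_i$ has density proportional to $\exp(\tau nf_i)$ with respect to $\mathbb P_0$. Here $\tau^2=c_1/q$ for a small constant $c_1$.

**Step 1: the explored subspace nearly misses $e_0$.** We reveal each $O_b$ on a growing subspace $W_b$. For a query with blocks $x_b$, first add $O_b^Tx_b$ to $W_b$. Then add $R_b\theta$, where $\theta=\sum_bR_b^TO_b^Tx_b$. The revealed data determine the answer, and $\dim W_b\le2q$ at the end. The *transcript* consists of these data and the procedure's random seed.

Under $\mathbb P_0$ and given the past, each $O_b$ is a uniformly random isometry from $W_b^\perp$ to $(O_bW_b)^\perp$. A new direction added in the first half of a query is therefore uniform in $W_b^\perp$. We generate it by projecting a fresh standard Gaussian vector. Let $\Gamma_b$ collect the $q$ Gaussian vectors of block $b$.

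The entries of the diagonal matrix $R_b^TR_b$ are affine functions of $z_j$. By induction on the queries, every $y\in W_2$ has the form
$$y=\Gamma_2g+R_2\theta,\qquad\theta_j=\sum_{b=1}^3w_{bj}\,\langle\Gamma_{b,j},P_b(z_j)\rangle .\tag{11}$$
Here $g\in\mathbb R^q$, $\Gamma_{b,j}$ is row $j$ of $\Gamma_b$, and the $P_b$ are $\mathbb R^q$-valued polynomials of degree less than $q$.

For $d\ge s$, the singular values of a $d\times s$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$ [17]. Since $\log N\le q\le cK^{1/3}$, the following hold together with probability at least $1-1/N$.

1. At each grid point, the rows $(\Gamma_{1,j},\Gamma_{2,j},\Gamma_{3,j})$ assigned to it form a matrix whose least singular value is $\gtrsim\sqrt K/q$.
2. The last $n-k$ rows of $\Gamma_2$ have least singular value $\gtrsim\sqrt n$, and its first $k$ rows have operator norm $\lesssim\sqrt K$.
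3. $\|\Gamma_{b,0}\|^2\lesssim q$ for each $b$.

On this event, take a unit vector $y$ in (11). Item 2 gives $\|g\|^2\lesssim1/n$, and then $\|R_2\theta\|\lesssim1$. Item 1, with $w_{2j}^2\ge1/(16q^2)$ and $w_{3j}^2\ge1/2$ for $j\ge1$, gives
$$\sum_{z\in\mathcal G}\|P_2(z)\|^2\lesssim q^6/K,\qquad\sum_{z\in\mathcal G}\|P_3(z)\|^2\lesssim q^4/K .$$
By (10), item 3 and $w_{10}=0$,
$$\theta_0^2\lesssim q(a^2q^6+q^4)/K\lesssim q^5/K.$$
Hence $\langle y,e_0\rangle^2\lesssim q/n+a^2q^5/K=2q/n$.

Let $\alpha$ be the squared norm of the projection of $e_0$ onto $W_2$. We have shown that
$$\mathbb E_0\alpha\lesssim q/n.\tag{12}$$

**Step 2: the planted coordinate is not found.** Let $Z_d$ be the moment generating function of one coordinate of a uniform unit vector in $\mathbb R^d$:
$$Z_d(t)=\sum_{j\ge0}\frac{t^{2j}}{2^jj!\,d(d+2)\cdots(d+2j-2)} .$$
It decreases in $d$, and $Z_d'=(t/d)Z_{d+2}$. Thus $(\log Z_d)'(t)\le t/d$ for $t\ge0$.

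Let $\eta_i$ be the squared norm of the projection of the $i$th coordinate vector onto $O_2W_2$, so that $\sum_i\eta_i\le2q$. Under $\mathbb P_0$ and given the transcript, $f$ is its conditional mean $\bar f$ plus a uniform vector of norm $\sqrt{1-\alpha}$ in $(O_2W_2)^\perp$. The likelihood ratio of the transcript under $\mathbb P_i$ is therefore
$$e^{\tau n\bar f_i}\,\frac{Z_{n-\dim W_2}\big(\tau n\sqrt{(1-\alpha)(1-\eta_i)}\big)}{Z_n(\tau n)} .$$
Since $\mathbb E_0\bar f=0$, the laws of the transcript satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\tfrac12\tau^2n\,\mathbb E_0(\alpha+\eta_i).$$
By (12), the average over $i$ is $O(\tau^2q)$. For small $c_1$, the average total variation is at most $0.1$.

Let $\nu_j$ be the fraction of the output list spent on the two copies of coordinate $j$. Under $\mathbb P_0$, a uniformly random $i$ has $\nu_i\le10/n$ with probability at least $0.9$. When $i$ is uniform and the graph is drawn from $\mathbb P_i$, this event therefore has probability at least $0.8$.

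**Step 3: the planted coordinate is informative.** Under $\mathbb P_i$, the following hold together with probability at least $0.9$:
$$f_i\ge\frac\tau4,\qquad\max_{j\ne i}f_j^2\lesssim\frac{\log N}n,\qquad\|O_3e_0\|_\infty^2\lesssim\frac{\log N}N,\qquad\sum_{j=1}^{k-1}(O_2)_{ij}^2\lesssim\frac Kn.\tag{13}$$

For the first claim, the density of $f_i$ is proportional to $e^{\tau nt}(1-t^2)^{(n-3)/2}$. It is $(n-3)$-strongly log-concave, and its mode $t_*$ is at least $\tau/2$. Integration by parts gives $\mathbb E_i(f_i-t_*)^2\le1/(n-3)$. Chebyshev's inequality applies because $\tau^2n$ is large.

The second and third claims are the usual coordinate bounds for uniform vectors on spheres; for the second, condition on $f_i$. The last follows from Markov's inequality, since each term has conditional mean at most $1/(n-1)$ given $f$.

By averaging, there are a fixed $i$ and a fixed graph satisfying (13) for which $\nu_i\le10/n$ with probability at least $0.7$ over the procedure's seed.

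**Step 4: comparison of sample sizes.** The blocks of $u=Ye_0$ are $0$, $af$ and $\sqrt{1-a^2}\,O_3e_0$. When $\nu_i\le10/n$, the bounds (13) and $a^2/n\le1/N$ give $\sum_j\nu_ju_j^2\lesssim(\log N)/N$. By Lemma 1(b), applied to $\tilde Ye_0$, maximum risk $\varepsilon$ then requires
$$m\gtrsim\frac{\sigma^2N}{\varepsilon\log N}.\tag{14}$$

A design that knows the graph does better. For a signal $x=c_0v_0+\tilde Y\theta$, it reads $c_0$ at the apex and obtains entries of $Y\theta$ as differences of copies.

Block 1 determines $\theta_1,\dots,\theta_{k-1}$ through a matrix of operator norm at most $4q$. The planted coordinate then gives
$$\theta_0=\frac1{af_i}\Big((Y\theta)_i-\sum_{j=1}^{k-1}(O_2)_{ij}w_{2j}\theta_j\Big).$$
In this functional, the squared coefficient of coordinate $i$ is $O(q/a^2)=O(q^3\sqrt{N/K})$. The coefficients on block 1 have squared norm $O((q/a^2)(K/n)q^2)=O(q^7)$.

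The resulting left inverse $G$ has $O(K)$ nonzero columns. By the Cauchy–Schwarz inequality,
$$\|G\|_{2,1}^2\lesssim K(Kq^2+q^7)+q^3\sqrt{N/K}\lesssim q^4\sqrt{N/K},$$
where we used $q^3\le K$ and $K^2\le\sqrt{N/K}$. Lemma 1(a) and (1) give
$$m_{\rm e}(\varepsilon)\lesssim\sigma^2q^4\sqrt{N/K}/\varepsilon.$$
Dividing (14) by this bound and using $\log N\le q$ proves the theorem. ∎
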